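\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bone}{\mathbf{1}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Short Proofs of a Stability Criterion and a Corrected Sustainability
Criterion for Resource Consumption Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper simplifies the proofs of the two theorems of Hale, Ruf, Manzoor, and
Muhammad on a network of agents harvesting a logistic resource. Their stability
theorem is proved in full. Under their equilibrium and weight assumptions, global
asymptotic stability follows from their Lyapunov function, LaSalle's principle, and
one use of the Cauchy--Schwarz inequality, with no spectral or graph theory. Their
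finite-horizon sustainability theorem is false as printed. A single continuation
argument proves it with one constant corrected. The constant is unchanged when the
initial log-stock and its ceiling, measured from equilibrium, satisfy
$e^{v(0)}+e^{v_{max}}\geq 2$. For every other admissible pair $(v(0),v_{max})$, we
give a two-agent counterexample to the printed statement.
\end{abstract}

\section{Introduction}\label{sec:intro}

A community that shares a renewable resource faces two questions: whether the stock
eventually settles, and whether it stays within acceptable limits in the meantime.
Both can be posed in the model of Manzoor, Rovenskaya, and Muhammad~\cite{manzoor16},
where each agent adjusts its effort in response to the stock and to the efforts of
its neighbors.

Stability of this model was first studied for two agents~\cite{manzoor18}. Ruf et
al.~\cite{ruf18} then treated leaderless networks, in which the stock and the total
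effort form a closed planar system, and proved stability of that system. Hale, Ruf,
Manzoor, and Muhammad~\cite{hale19} considered all $n+1$ states and gave two theorems.
The first is global asymptotic stability under conditions on the network weights. Its
proof uses a Lyapunov function and three lemmas on a symmetrized Laplacian, which rest
on Gershgorin's theorem and the theory of singular irreducible $M$-matrices. The
second is a sufficient condition for sustainability over a finite horizon, derived
from Gr\"onwall's inequality through six further lemmas. We know of no other proof of
either theorem.

In this paper we shorten both arguments. For stability, one elementary inequality
replaces the three lemmas. It shows that the Lyapunov function can stay constant only
at an equilibrium, and the equilibrium is unique by hypothesis. For sustainability,
one estimate yields all four required bounds. That theorem cannot be proved exactly as
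printed, because it can fail when the stock starts far below equilibrium. We prove a
corrected version for all admissible initial states. It coincides with the printed one
on precisely those pairs of initial stock and ceiling for which the printed one holds
for all values of the other parameters.

Several ingredients are borrowed. The Lyapunov function, which is of Volterra type,
and the use of LaSalle's principle come from~\cite{ruf18,hale19}. Pairing
Gr\"onwall's inequality with a sign check at the ceiling also comes
from~\cite{hale19}, and continuation to a first exit time is a standard device. Our
inequality for the network combines two familiar facts: a Markov operator is
nonexpansive in $L^2$ of a stationary measure, and $I-N$ is $\frac12$-cocoercive when
$N$ is nonexpansive~\cite[Ch.~4]{bauschke}. Related estimates are common in consensus
over balanced digraphs~\cite{olfati}. We prove the inequality directly, so that beyond
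basic existence theory for differential equations we quote only LaSalle's principle
and Gr\"onwall's inequality.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:stability} states the
stability theorem, which the Appendix proves. Section~\ref{sec:sust} recalls the
printed sustainability criterion, and Section~\ref{sec:proof} proves the corrected
one. Section~\ref{sec:counter} gives the counterexamples, and
Section~\ref{sec:conc} concludes.

\section{Background and Network Model}\label{sec:model}

A stock $x(t)>0$ is harvested by $n\geq2$ agents with efforts $y_i(t)\in\R$, where a
negative effort replenishes the stock. The dynamics of~\cite{manzoor16} are
\begin{equation}\label{eq:model}
\dot x=(1-x)x-x\sum_{i=1}^n y_i,\qquad
\dot y_i=b_i\Big(\alpha_i(x-\rho_i)-\nu_i\sum_{j=1}^n\omega_{ij}(y_i-y_j)\Big).
\end{equation}
Agent $i$ has sensitivity $b_i>0$, scarcity threshold $\rho_i>0$, and ecological and
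social weights $\alpha_i,\nu_i\geq0$ with $\alpha_i+\nu_i=1$. The tie strengths
satisfy $\omega_{ij}\geq0$, $\omega_{ii}=0$, and $\sum_j\omega_{ij}=1$ for each $i$.

\section{Stability of the Consumption Network}\label{sec:stability}

This section moves the equilibrium of Equation~\eqref{eq:model} to the origin, in the
notation of~\cite{hale19}, and then states the stability theorem.

\subsection{Aggregate Network Dynamics}

Let $A$, $B$, and $V$ be the diagonal matrices with entries $\alpha_i$, $b_i$, and
$\nu_i$. Let $T=I-(\omega_{ij})$, and let $\bone$ be the vector of ones.

\begin{assumption}\label{as:inv}
The matrix $M=A\bone\bone^T+VT$ is invertible, and $y_0=M^{-1}A(\bone-\rho)$ satisfies
$\bone^Ty_0<1$. \hfill$\triangle$
\end{assumption}

This is Assumption~1 of~\cite{hale19}. With $\gamma_0=\ln(1-\bone^Ty_0)$, the point
$(e^{\gamma_0},y_0)$ is an equilibrium of Equation~\eqref{eq:model}. Set
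$v=\ln x-\gamma_0$ and $w=y-y_0$, and write
\[
u=e^{\gamma_0}(e^v-1)=x-e^{\gamma_0}
\]
for the excess stock, a strictly increasing function of $v$. The dynamics become
\begin{equation}\label{eq:vw}
\dot v=-u-\bone^Tw,\qquad \dot w=uBA\bone-BVTw .
\end{equation}

\begin{assumption}\label{as:weights}
Each $\alpha_i$ is positive, and the ratios $\theta_i=\nu_i/\alpha_i$ satisfy
$\sum_i\theta_i\omega_{ij}\leq\theta_j$ for every $j$. \hfill$\triangle$
\end{assumption}

This is Assumption~3 of~\cite{hale19}, where positivity of $\alpha_i$ is implicit in
the definition of $\theta_i$. It is not needed for sustainability.

\subsection{Global Asymptotic Stability}

The next result is Theorem~1 of~\cite{hale19}. That paper also assumes that the
network is strongly connected, which our proof does not use.

\begin{theorem}\label{thm:stability}
Under Assumptions~\ref{as:inv} and~\ref{as:weights}, the origin is a globally
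asymptotically stable equilibrium of Equation~\eqref{eq:vw}.
\end{theorem}

The complete proof is in the Appendix. Its idea is to bound the dissipation of the
network from below by $\frac12\sum_i\theta_i(Tw)_i^2$. Zero dissipation then gives
$VTw=0$ at once, and no nullspace has to be computed.

\section{Formalizing Sustainability}\label{sec:sust}

Fix a horizon $t_{max}>0$ and limits $v_{min}$, $v_{max}$, $d_{min}$, and $d_{max}$.
The following are Definition~1 and Assumption~4 of~\cite{hale19}.

\begin{definition}
A solution of Equation~\eqref{eq:vw} is \emph{sustainable} if
$v_{min}\leq v(t)\leq v_{max}$ and $d_{min}\leq\dot v(t)\leq d_{max}$ for all
$t\in[0,t_{max}]$. \hfill$\triangle$
\end{definition}

\begin{assumption}\label{as:v}
The limits satisfy $v_{min}<v(0)<v_{max}$, $v_{max}>0$, and $d_{min}<0<d_{max}$.
\hfill$\triangle$
\end{assumption}

Put $a=\sum_ib_i\alpha_i$, $\beta=\max_ib_i\nu_i$, and $\kappa=\beta\|T\|_1$, where
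$\|T\|_1$ is the induced $1$-norm. The criterion of~\cite{hale19} divides by $\beta$,
so we take $\beta>0$, and hence $\kappa>0$. Define the four margins
\begin{align*}
\xi_1&=e^{\gamma_0}(e^{v_{max}}-1), &
\xi_2&=\frac{v(0)-v_{min}}{t_{max}}-\xi_1,\\
\xi_3&=d_{max}+e^{\gamma_0}(e^{v_{min}}-1), &
\xi_4&=-d_{min}-\xi_1,
\end{align*}
and let $C_1=\|w(0)\|_1+t_{max}a\xi_1$. Theorem~2 of~\cite{hale19} asserts that, under
Assumption~\ref{as:v}, the solution is sustainable whenever
\begin{equation}\label{eq:printed}
\min_i\xi_i>C_1\qquad\text{and}\qquad
\|T\|_1\leq\frac{1}{\beta t_{max}}\ln\Big(\frac{\min_i\xi_i}{C_1}\Big).
\end{equation}
The second inequality says that $C_1e^{\kappa t_{max}}\leq\min_i\xi_i$.

The proof of Lemma~2 in~\cite{hale19} infers $|u|\leq\xi_1$ from $v\leq v_{max}$, but
only $u\leq\xi_1$ follows. A deficit in the stock drives the agents just as an excess
does, and so it must also be controlled. We show next that it suffices to account for
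the initial deficit.

\section{Ensuring Sustainability of the Consumption Network}\label{sec:proof}

The corrected constants are
\begin{equation}\label{eq:constants}
\mu=\max\{\xi_1,-u(0)\},\qquad
\widehat C_1=\|w(0)\|_1+t_{max}a\mu,\qquad
R=\widehat C_1e^{\kappa t_{max}} .
\end{equation}
Note that $\mu=\xi_1$ exactly when $e^{v(0)}+e^{v_{max}}\geq2$, and then
$\widehat C_1=C_1$. This is the case, for example, if $v(0)\geq0$ or
$v_{max}\geq\ln2$.

\subsection{Preliminaries}

We use Gr\"onwall's inequality in the following form~\cite[Lemma~A.1]{khalil}: if
$\phi$ is continuous, $\kappa\geq0$, and $\phi(t)\leq K+\kappa\int_0^t\phi(s)\,ds$ on
an interval starting at $0$, then $\phi(t)\leq Ke^{\kappa t}$ on that interval.

\begin{lemma}\label{lem:trap}
Let Assumptions~\ref{as:inv} and~\ref{as:v} hold, with $\beta>0$ and $R\leq\xi_1$.
Then the solution exists on $[0,t_{max}]$ and satisfies $-\mu\leq u\leq\xi_1$ and
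$\|w\|_1\leq R$ there.
\end{lemma}
\emph{Proof:} We have $u(0)\in[-\mu,\xi_1]$. Let $t^*$ be the supremum of the times
$t\leq t_{max}$ such that the solution exists and $u\in[-\mu,\xi_1]$ on $[0,t]$. On
any such interval $|u|\leq\mu$, so integrating Equation~\eqref{eq:vw} gives
$\|w(t)\|_1\leq\widehat C_1+\kappa\int_0^t\|w(s)\|_1\,ds$. Therefore
\begin{equation}\label{eq:wbound}
\|w(t)\|_1\leq\widehat C_1e^{\kappa t}=Re^{-\kappa(t_{max}-t)} .
\end{equation}
Since $w$ and $\dot v$ are thus bounded, the solution continues past $t^*$, and the
bounds on $u$ and $w$ hold at $t^*$ by continuity.

Suppose that $t^*<t_{max}$. As $R\leq\xi_1$ and $\xi_1>0$,
Equation~\eqref{eq:wbound} gives $|\bone^Tw(t^*)|<\xi_1\leq\mu$. Hence
$\dot v=-u-\bone^Tw$ is negative at $t^*$ if $u(t^*)=\xi_1$, and positive if
$u(t^*)=-\mu$. So $u$ remains in $[-\mu,\xi_1]$ for some time after $t^*$, which
contradicts the choice of $t^*$. \hfill$\blacksquare$

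\subsection{Overall Sustainability Bound}

Each of the four limits now takes one line.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:inv} and~\ref{as:v} hold, with $\beta>0$. The solution of
Equation~\eqref{eq:vw} is sustainable if
\begin{equation}\label{eq:corrected}
\widehat C_1\exp\big(\beta\|T\|_1t_{max}\big)\leq\min_{i\in\{1,2,3,4\}}\xi_i .
\end{equation}
In particular, if $e^{v(0)}+e^{v_{max}}\geq2$, then the printed criterion in
Equation~\eqref{eq:printed} implies sustainability.
\end{theorem}
\emph{Proof:} By Lemma~\ref{lem:trap}, on $[0,t_{max}]$ we have $u\leq\xi_1$, which
means $v\leq v_{max}$, and $|\bone^Tw|\leq R\leq\xi_i$ for each $i$. From
$\dot v=-u-\bone^Tw$ we obtain, in turn,
\begin{align*}
\dot v&\geq-\xi_1-\xi_4=d_{min},\\
v&\geq v(0)-t_{max}(\xi_1+\xi_2)=v_{min},\\
\dot v&\leq-e^{\gamma_0}(e^{v_{min}}-1)+\xi_3=d_{max}.
\end{align*}
The last assertion holds because $\widehat C_1=C_1$ in that case.
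\hfill$\blacksquare$

\section{Counterexamples and Discussion}\label{sec:counter}

This section shows that the correction is necessary; neither theorem depends on it.
We use two agents with
\begin{equation}\label{eq:two}
\omega_{12}=\omega_{21}=1,\qquad\alpha_i=\nu_i=\tfrac12,\qquad\rho_i=1,\qquad b_i=b,
\qquad w(0)=0 .
\end{equation}
Here $M=I$, $y_0=0$, $\gamma_0=0$, and $\theta_i=1$. The network is strongly connected
and satisfies Assumptions~\ref{as:inv} and~\ref{as:weights}. Also $a=\kappa=b$. Since
$\bone^TT=0$, we have $\bone^T\dot w=bu$, and so
\begin{equation}\label{eq:planar}
\dot v(t)=-u(t)-b\int_0^tu(s)\,ds .
\end{equation}

\subsection{A Depleted Resource}

Take $b=\frac12$, $t_{max}=1$, and
\[
v(0)=-10,\quad v_{min}=-11,\quad v_{max}=\ln1.01,\quad d_{min}=-1,\quad d_{max}=1.01 .
\]
Then $\xi_1=0.01$, $\xi_2=\xi_4=0.99$, $\xi_3=0.01+e^{-11}$, and $C_1=0.005$.
Assumption~\ref{as:v} holds, and Equation~\eqref{eq:printed} holds because
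$\|T\|_1=2<4\ln2$. If the solution were sustainable, then $\dot v\leq1.01$ would give
$v\leq-8$, and hence $u\leq-0.99$, on $[0,1]$. Equation~\eqref{eq:planar} would then
give $\dot v(1)\geq1.485>d_{max}$. The solution is therefore not sustainable.

\subsection{Sharpness of the Condition on the Initial Stock}

The same failure occurs as soon as the initial deficit exceeds the permitted excess.

\begin{proposition}\label{prop:sharp}
Let $v_{max}>0$ and $e^{v(0)}+e^{v_{max}}<2$. For the network in
Equation~\eqref{eq:two}, there are $b$, $t_{max}$, $v_{min}$, $d_{min}$, and $d_{max}$
such that Assumption~\ref{as:v} and Equation~\eqref{eq:printed} hold but the solution
is not sustainable.
\end{proposition}
\emph{Proof:} Put $p=1-e^{v(0)}$, so that $0<\xi_1<p<1$. Fix
$\varepsilon\in(0,\frac12]$ with $\xi_1e^\varepsilon<p$, and let
$r=\varepsilon\xi_1e^\varepsilon$. Then $r<\xi_1$ and $r<\varepsilon p$. For $\tau>0$
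choose
\[
t_{max}=\tau,\quad b=\varepsilon/\tau,\quad v_{min}=v(0)-\tau(\xi_1+r),\quad
d_{min}=-\xi_1-r,\quad d_{max}=r+1-e^{v_{min}} .
\]
This gives $\xi_2=\xi_3=\xi_4=r$, $C_1=\varepsilon\xi_1<r$, and
$C_1e^{\kappa\tau}=r$. Thus Assumption~\ref{as:v} and Equation~\eqref{eq:printed}
hold.

Suppose that the solution is sustainable for every $\tau$. Then $|\dot v|\leq2$ on
$[0,\tau]$, so $\max_{[0,\tau]}|u+p|\to0$ as $\tau\to0$. By
Equation~\eqref{eq:planar}, $\dot v(\tau)\to p+\varepsilon p$, whereas
$d_{max}\to p+r<p+\varepsilon p$. Hence $\dot v(\tau)>d_{max}$ for small $\tau$, a
contradiction. \hfill$\blacksquare$

In both examples, agents who see a scarce resource work to replenish it, and the stock
recovers faster than $d_{max}$ allows. The strength of this response is set by the
deficit, which $\widehat C_1$ records and $C_1$ does not.

\section{Conclusion}\label{sec:conc}

The stability theorem of~\cite{hale19} follows, under its equilibrium and weight
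assumptions, from one elementary inequality and LaSalle's principle. Its
sustainability theorem follows from one continuation argument once the initial deficit
is included in the constant $C_1$. Without that change, the criterion is valid for all
values of the remaining parameters if and only if $e^{v(0)}+e^{v_{max}}\geq2$.

\appendix

The proof of Theorem~\ref{thm:stability} needs one estimate for the network.

\begin{lemma}\label{lem:coco}
Under Assumption~\ref{as:weights}, if $w\in\R^n$ and $z=Tw$, then
$\sum_i\theta_iz_i^2\leq2\sum_i\theta_iw_iz_i$.
\end{lemma}
\emph{Proof:} The number $w_i-z_i=\sum_j\omega_{ij}w_j$ is a weighted average of the
$w_j$. The Cauchy--Schwarz inequality and Assumption~\ref{as:weights} therefore give
\[
\sum_i\theta_i(w_i-z_i)^2\leq\sum_{i,j}\theta_i\omega_{ij}w_j^2
\leq\sum_j\theta_jw_j^2 .
\]
Expanding the square on the left proves the claim. \hfill$\blacksquare$

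We use LaSalle's principle in the following form~\cite[Corollary~4.2]{khalil}. Consider
a locally Lipschitz autonomous system with an equilibrium at the origin, and a
continuously differentiable, positive definite, radially unbounded function $L$ with
$\dot L\leq0$. If $\dot L$ vanishes identically only along the zero solution, then the
origin is globally asymptotically stable.

\emph{Proof of Theorem~\ref{thm:stability}:} The function
\[
L(v,w)=e^{\gamma_0}(e^v-v-1)+\sum_i\frac{w_i^2}{2b_i\alpha_i}
\]
is positive definite and radially unbounded. With $z=Tw$, Equation~\eqref{eq:vw} gives
$\dot w_i=b_i\alpha_i(u-\theta_iz_i)$. By Lemma~\ref{lem:coco},
\[
\dot L=u(-u-\bone^Tw)+\sum_iw_i(u-\theta_iz_i)
=-u^2-\sum_i\theta_iw_iz_i
\leq-u^2-\frac12\sum_i\theta_iz_i^2\leq0 .
\]
If $\dot L\equiv0$ along a solution, then $u\equiv0$ and $\theta_iz_i\equiv0$ for all
$i$. The first identity gives $v\equiv0$, and hence $\bone^Tw=-\dot v-u=0$. The second
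gives $VTw=0$. Thus $Mw=A\bone\bone^Tw+VTw=0$, and $w\equiv0$ by
Assumption~\ref{as:inv}. LaSalle's principle completes the proof.
\hfill$\blacksquare$

\end{document}
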